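# Sharing One Explorer among Many Exploiters in Decoupled Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with decoupled exploration and exploitation, the observed arm need not be the played arm, so one stream of observations can serve several players. We ask how many. There are $K$ arms, one observation per round, and $M$ exploiters, each confined to its own subset of the arms and compared with the best arm of that subset. We prove that, for the worst family of $M\le 2^K$ subsets, the minimax regret of the worst-off exploiter is
$$\Theta\Big(\sqrt{KT\ln\ln(16+M/K)}\Big).$$
Thus $K$ exploiters can all have the $O(\sqrt{KT})$ regret that Rouyer and Seldin (2020) obtain for one, and the price of further exploiters is doubly logarithmic. In the stochastically constrained adversarial regime, the same algorithm gives each exploiter with a unique best arm and gap $\Delta$ the time-independent regret $O(K\ln\ln(16+M/K)/\Delta)$. This rate is also optimal.

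**Keywords:** Multi-armed Bandits, Decoupled Exploration and Exploitation, Shared Exploration, Tsallis Entropy

## 1. Introduction

Avner et al. (2012) introduced a bandit game in which the learner plays one arm without seeing its loss, and sees the loss of another arm without paying for it. Their motivating example is a radio that transmits on one channel while it senses another. They bounded the regret between $\Omega(\sqrt{KT})$ and $O(\sqrt{KT\ln K})$. Rouyer and Seldin (2020) removed the logarithm with Decoupled-Tsallis-INF, which also has time-independent regret $O(K/\Delta_{\min})$ on stochastic losses. Jin et al. (2023) refined the dependence on the gaps, and Kim et al. (2026) obtained guarantees for both regimes by following the perturbed leader.

In all of these works exploration is tailored to a single exploiter. Yet once sensing is separated from transmitting, one sensor can broadcast its measurements to many devices, each able to use only some of the channels. We call the set of arms available to an exploiter its *menu*. Exploiters disagree about what should be explored, because an arm that is hopeless in one menu may be the best in another. How many exploiters can one explorer serve at the optimal rate, and what happens beyond that number?

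Existing methods offer two options. Averaging $M$ tailored exploration distributions gives regret $O(\sqrt{MKT})$. Uniform exploration with exponential weights gives $O(\sqrt{KT\ln K})$. By these bounds, the improvement of Rouyer and Seldin is lost once there are $\ln K$ exploiters. We know of no better bound. With
$$\Lambda(M)=\ln\ln(16+M/K)\ge 1,$$
our results are as follows.

- We give an algorithm under which every exploiter has adversarial regret $O(\sqrt{KT\Lambda(M)})$. This is $O(\sqrt{KT})$ for any $O(K)$ menus, however they overlap.
- Without knowing the regime or the horizon, the algorithm has regret $O(K\Lambda(M)/\Delta)$ in the stochastically constrained adversarial regime, for every menu with a unique best arm and gap $\Delta$.
- We match both bounds for every $K$ and every $M\le2^K$. In particular, the factor $\sqrt{\ln K}$ is unavoidable for an explorer that does not know which menu it serves.
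- We show that the number of menus cannot be replaced by their VC dimension.

The closest model we know is overlapping multi-bandit best arm identification (Scarlett et al., 2019), which extends the disjoint case of Gabillon et al. (2011). These works consider stochastic losses and ask for the best arms of all groups to be identified simultaneously, at a gap-dependent cost. We consider the regret of each exploiter and allow adversarial losses.

Several of our tools are known. Tsallis regularization in bandits goes back to Audibert and Bubeck (2009). Powers just below one were tuned to obtain logarithms of ratios by Kwon and Perchet (2016) and Eldowa et al. (2023). Powers above one give sparse distributions (Blondel et al., 2020) and correspond to polynomial potentials (Cesa-Bianchi and Lugosi, 2003). We also use weights on many regrets at once (Blum and Mansour, 2007), capped distributions (Warmuth and Kuzmin, 2008), and self-bounding (Wei and Luo, 2018; Zimmert and Seldin, 2021). The new step is Lemma 1, which shows that one explorer can keep all menus down to about $\ln(M/K)$ contenders each, on every sample path.

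Section 2 defines the game and Section 3 develops the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions. The lemmas are proved in the appendices.

## 2. Problem Setting and Notation

There are $K\ge2$ arms and a known family $\mathcal S$ of $M$ menus, each a subset of $[K]$ with at least two arms. In round $t$ the environment chooses $\ell_t\in[0,1]^K$. Simultaneously, the explorer chooses $B_t\in[K]$ and the exploiter of each $S\in\mathcal S$ chooses $A_{t,S}\in S$. Everyone observes $B_t$ and $\ell_{t,B_t}$, and no other loss is revealed. The pseudo-regret of menu $S$ is
$$\mathcal R_T(S)=\max_{i\in S}\ \mathbb E\Big[\sum_{t=1}^T\big(\ell_{t,A_{t,S}}-\ell_{t,i}\big)\Big].$$
The choice $\mathcal S=\{[K]\}$ is the original decoupled game. We write $\mathbb E_t$ for expectation given the rounds before $t$.

In the *adversarial regime*, $\ell_t$ may depend arbitrarily on earlier rounds. In the *stochastically constrained adversarial regime* there is a vector $\mu$ with $\mathbb E_t[\ell_{t,i}-\ell_{t,j}]=\mu_i-\mu_j$ for all $t,i,j$. This includes the *stochastic regime*, where the loss vectors are i.i.d. with mean $\mu$. If $\mu$ has a unique minimizer $i^*$ on $S$, we let $\Delta_S=\min_{i\in S\setminus\{i^*\}}(\mu_i-\mu_{i^*})\in(0,1]$.

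The explorer draws $B_t$ from a distribution $q_t$. We use the notation
$$\tilde\ell_{t,i}=\frac{\ell_{t,i}\mathbb 1\{B_t=i\}}{q_{t,i}},\qquad \tilde L_{t,i}=\sum_{s\le t}\tilde\ell_{s,i},\qquad \sigma_t=\sqrt{K(t+K)}.$$
The Bregman divergence of a function $F$ is denoted by $D_F$.

## 3. Sharing Exploration in the Follow the Regularized Leader Framework

Under uniform exploration each $\tilde L_{t,i}$ has an error of order $\sqrt{Kt}$, and choosing among $k$ contenders costs $\sqrt{Kt\ln k}$. We therefore ask the explorer only to keep the number of contenders small. It does so by maintaining for each menu a *basket*, which is a distribution that puts at most $1/n$ on any arm. Serving $M$ menus inflates the stability term by a factor of about $\ln(M/K)$. Spreading a basket over $n$ arms divides the variance of its loss estimate by $n$. At $n\approx\ln(M/K)$ the two effects cancel.

The algorithm takes integers $n_S\ge2$ that satisfy
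$$\sum_{S\in\mathcal S}e^{-n_S}\le K.\tag{1}$$
A menu is *large* if $|S|>n_S$.

**The explorer.** Let $w$ be a distribution on the pairs $(S,i)$ with $S$ large and $i\in S$. Denote its marginals by $r_S(w)=\sum_i w_{S,i}$ and $p_i(w)=\sum_S w_{S,i}$. Let $W$ be the set of such distributions with $w_{S,i}\le r_S(w)/n_S$ for all pairs. It contains the uniform distribution. We regularize each marginal by a Tsallis entropy:
$$\Psi(w)=\sum_i\psi_2\big(p_i(w)\big)+\sum_{S\text{ large}}\psi_{n_S}\big(r_S(w)\big),\qquad \psi_n(x)=-\frac1K(Kx)^{1-1/n}.$$

**The exploiters.** The *options* of menu $S$ are its arms and, if $S$ is large, an extra option $0$ that stands for its basket. Set
$$k_S=\min\{n_S,|S|\},\qquad m_S=4+\ln k_S,\qquad \Omega_S(x)=\sum_a x_a^{1+1/m_S}-1-63x_0,$$
where $x$ is a distribution on the options, and $x_0=0$ if $S$ is not large.

**Algorithm 1: Shared-Tsallis-INF.** All cumulative estimates start at zero. In round $t=1,2,\dots$:

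1. Choose $w_t\in\arg\min_{w\in W}\Big\{\sum_{S,i}w_{S,i}\big(\tilde L_{t-1,i}-\tilde L_{t-1,S}\big)+18\sigma_t\Psi(w)\Big\}$.
2. For each large $S$, form the basket $u_{t,S,i}=w_{t,S,i}/r_S(w_t)$.
3. For each $S$, let $x_{t,S}$ minimize $\sum_a x_a\tilde L_{t-1,a}+\sqrt{m_S}\,\sigma_t\,\Omega_S(x)$ over distributions on its options, where $\tilde L_{t-1,0}$ means $\tilde L_{t-1,S}$. Draw $a\sim x_{t,S}$. Play $a$ if $a\neq0$, and otherwise play a draw from $u_{t,S}$.
4. Draw $B_t$ from $q_{t,i}=\frac12\big(p_i(w_t)+\frac1K\big)$ and update the estimates $\tilde L_{t,i}$.
5. For each large $S$, set $\tilde\ell_{t,S}=\sum_{i\in S}u_{t,S,i}\tilde\ell_{t,i}$ and $\tilde L_{t,S}=\tilde L_{t-1,S}+\tilde\ell_{t,S}$.

If no menu is large, $q_t$ is uniform. Appendix B.1 shows that $r_S(w_t)>0$, so step 2 is well defined. Step 1 is a convex program in at most $\sum_S|S|$ variables.

**Lemma 1** *On every sample path, for every $t\ge0$ and every large menu $S$, fewer than $n_S$ arms $i\in S$ satisfy $\tilde L_{t,i}<\tilde L_{t,S}-122\sigma_t$.*

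The power in $\Omega_S$ exceeds one, so options that are far from the lead receive weight exactly zero. The linear term gives the basket a head start that only the contenders of Lemma 1 can overcome. Let $x'_{t,S}$ denote the minimizer in step 3 when $\tilde L_{t-1}$ is replaced by $\tilde L_t$ and the regularizer is unchanged.

**Lemma 2** *On every sample path, $x_{t,S}$ and $x'_{t,S}$ each have at most $k_S$ nonzero coordinates.*

Since these lemmas hold surely, the explorer and all exploiters can use the same loss estimates. No union bound over menus is needed.

## 4. Main Results

We begin with the adversarial regime. Constants are not optimized.

**Theorem 3** *Under condition (1), Shared-Tsallis-INF satisfies, for every menu $S$ and every $T$,*
$$\mathcal R_T(S)\le100\sqrt{m_SKT}.$$

When the gaps are fixed, the regret stops growing.

**Theorem 4** *There is a universal constant $C$ such that, under condition (1) and in the stochastically constrained adversarial regime, Shared-Tsallis-INF satisfies*
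$$\mathcal R_T(S)\le C\,\frac{m_SK}{\Delta_S}$$
*for every $T$ and every menu $S$ with a unique best arm.*

Condition (1) lets the menus be ranked, with each paying only for its own rank.

**Corollary 5** *List the menus in any order $S_1,\dots,S_M$ and let $n_{S_j}=\lceil2\ln(16+j/K)\rceil$. Then*
$$\mathcal R_T(S_j)\le250\sqrt{KT\Lambda(j)}$$
*in the adversarial regime. The same algorithm has $\mathcal R_T(S_j)=O(K\Lambda(j)/\Delta_{S_j})$ under the conditions of Theorem 4.*

Indeed, $\sum_j(16+j/K)^{-2}\le K/16$ gives (1), and $m_{S_j}\le4+\ln3+\Lambda(j)\le\frac{25}4\Lambda(j)$. The first $K$ menus thus have regret $O(\sqrt{KT})$ and $O(K/\Delta_S)$, even if every other subset of the arms is being served too.

Neither rate can be improved.

**Theorem 6** *Let $K\ge2$, $1\le M\le2^K$ and $\Lambda=\Lambda(M)$. There is a family of at most $M$ menus on which every algorithm has the following properties.*

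1. *If $T\ge K\Lambda$, some stochastic environment and some menu $S$ have $\mathcal R_T(S)\ge\frac1{46}\sqrt{KT\Lambda}$.*
2. *If $0<\Delta\le\frac14$ and $T\ge K\Lambda/\Delta^2$, some stochastic environment and some menu $S$ with a unique best arm and $\Delta_S=\Delta$ have $\mathcal R_T(S)\ge\frac{K\Lambda}{512\Delta}$.*

An explorer that has no information about the menu must serve all subsets at once. Since $\Lambda(2^K)=\Theta(\ln K)$, such an explorer cannot improve on the worst-case rate of uniform exploration.

The same function $\Lambda$ governs pure exploration. Suppose that after $T$ stochastic rounds an arm $J_S\in S$ is recommended for each menu. Its expected simple regret is $\mathbb E[\mu_{J_S}]-\min_{i\in S}\mu_i$.

**Corollary 7** *For $M\le 2^K$, $T\ge K\Lambda(M)$ and the worst family of at most $M$ menus, the minimax value of the largest expected simple regret is $\Theta(\sqrt{K\Lambda(M)/T})$.*

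Finding one $\varepsilon$-optimal arm with constant probability takes $O(K/\varepsilon^2)$ samples (Even-Dar et al., 2006). By the corollary, the same order of samples gives this guarantee to each of $K$ arbitrary menus.

Finally, sharing can have a price even when any two menus have at most one arm in common. Such families have VC dimension at most two.

**Proposition 8** *Let $s\ge5$ be prime. Let the arms be the $K=s^s$ points of $\mathbb F_s^s$ and the menus its affine lines. For $T\ge K\ln s$, the minimax value of $\max_S\mathcal R_T(S)$ is $\Theta(\sqrt{KT\ln\ln K})$.*

## 5. Proofs of the Theorems

For the upper bounds we fix a menu $S$ and drop it from $x_{t,S}$, $x'_{t,S}$, $k_S$, $m_S$ and $\Omega_S$. We regard $\tilde\ell_t$ as a vector indexed by the options, with $\tilde\ell_{t,0}=\tilde\ell_{t,S}$. Let $\rho_0=0$, and for $t\ge1$ let
$$\rho_t=\sqrt m\,\sigma_t,\qquad \varepsilon_t=\frac{mK}{\rho_t}=\sqrt{\frac{mK}{t+K}}.$$
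The estimates are conditionally unbiased, $x_t$ and $u_{t,S}$ are determined by the past, and $\Omega$ vanishes at the point mass on any arm. The usual decomposition (Lemma 12 in Appendix A) therefore gives
$$\mathcal R_T(S)\le\sum_{t=1}^T\mathbb E\Big[\underbrace{\langle x_t-x'_t,\tilde\ell_t\rangle-\rho_tD_\Omega(x'_t,x_t)}_{\mathrm{stab}_t}+\underbrace{(\rho_t-\rho_{t-1})\big(-\Omega(x_t)\big)}_{\mathrm{pen}_t}\Big].\tag{2}$$
In the next two lemmas $i$ is any fixed arm of $S$ and $\xi_t=1-x_{t,i}$.

**Lemma 9** *The stability term satisfies:*

1. $\mathbb E_t[\mathrm{stab}_t]\le e\,\varepsilon_t$.
2. *If $\varepsilon_t\le\frac16$, then $\mathbb E_t[\mathrm{stab}_t]\le11\varepsilon_t\xi_t^{3/4}+22\varepsilon_t^4$.*

**Lemma 10** *The penalty term satisfies:*

1. $\mathrm{pen}_t\le64(\rho_t-\rho_{t-1})$.
2. *If $t\ge2$, then $\mathrm{pen}_t\le65\varepsilon_t\xi_t$.*

Both are proved in Appendix B.2.

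### 5.1. Proof of Theorem 3

We have $\sum_{t\le T}\varepsilon_t\le2\rho_T$. The first parts of Lemmas 9 and 10 give
$$\sum_{t=1}^T\mathbb E[\mathrm{stab}_t+\mathrm{pen}_t]\le(2e+64)\rho_T\le70\rho_T.\tag{3}$$
If $T\ge K$, then $70\rho_T\le70\sqrt{2mKT}\le100\sqrt{mKT}$. If $T<K$, the regret is at most $T\le\sqrt{KT}$. ∎

### 5.2. Proof of Theorem 4

Let $i$ be the best arm of $S$ and $\Delta=\Delta_S$. A basket puts at most $1/2$ on $i$, so the exploiter misses $i$ with conditional probability at least $\xi_t/2$. Hence
$$\mathcal R_T(S)\ge\frac\Delta2\sum_{t=1}^T\mathbb E[\xi_t].\tag{4}$$

Let $T_0=\lceil36mK/\Delta^2\rceil$. Then $\rho_{T_0}\le7mK/\Delta$, and $\varepsilon_t\le\frac16$ for $t>T_0$. We bound the rounds up to $T_0$ by (3). In later rounds we use the second parts of Lemmas 9 and 10, together with $\xi_t\le\xi_t^{3/4}$. Subtracting (4) from twice (2) gives
$$\mathcal R_T(S)\le140\rho_{T_0}+\sum_{t=T_0+1}^T\mathbb E\Big[152\varepsilon_t\xi_t^{3/4}-\frac\Delta2\xi_t+44\varepsilon_t^4\Big].$$

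For $a,b>0$ we have $a\xi^{3/4}-b\xi\le a^4/b^3$, because the left side is positive only when $\xi<(a/b)^4$. Each summand is therefore at most a universal constant times $\varepsilon_t^4/\Delta^3$. Finally,
$$\sum_{t>T_0}\frac{\varepsilon_t^4}{\Delta^3}\le\frac{(mK)^2}{T_0\Delta^3}\le\frac{mK}{36\Delta}.\qquad∎$$

### 5.3. Proof of Theorem 6 and Corollary 7

For $G\subseteq[K]$, let $\nu_G$ be the environment with independent Bernoulli losses of mean $\frac12-\Delta$ on $G$ and $\frac12$ elsewhere. Call the arms of $G$ good. When $M$ is large, we make a constant fraction of the arms good and arrange that each is the only good arm of some menu. The explorer then has too many leaders to examine closely.

**Lemma 11** *Let $K\ge2$ and $1\le M\le2^K$. There are a family of at most $M$ menus and a random triple $(G,S,I)$, with $S$ a menu and $S\cap G=\{I\}$, for which the following holds. Let $0<\Delta\le\frac14$ and $N\le K\Lambda(M)/(128\Delta^2)$. Suppose that a procedure, which is not told the triple, makes $N$ adaptive observations in $\nu_G$ and names an arm $J_{S'}\in S'$ for every menu $S'$. Then $\mathbb P(J_S=I)\le\frac34$.*

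The lemma is proved in Appendix C. Let $N_0=K\Lambda/(128\Delta^2)$. In each round $t$ with $t-1\le N_0$, the random menu $S$ has expected regret at least $\Delta/4$. In all other rounds its expected regret is nonnegative. Some realization of $(G,S)$ therefore satisfies
$$\mathcal R_T(S)\ge\frac\Delta4\min\{T,N_0\}.$$
This is the second claim of the theorem. For the first, take $\Delta=\sqrt{K\Lambda/(128T)}\le\frac14$, so that $N_0=T$.

With this last $\Delta$, Lemma 11 also gives expected simple regret at least $\Delta/4$, which is the lower bound of Corollary 7. For the upper bound, recommend $A_{t,S}$ for a uniformly random $t\le T$ and apply Corollary 5. ∎

## 6. Discussion

We have determined the worst-case cost of sharing exploration for every number of exploiters. In both regimes, one explorer serves $K$ exploiters at the worst-case rate of one, and the full logarithmic factor of uniform exploration returns only at $M=\exp(K^{\Omega(1)})$.

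Three questions remain open. First, our bounds are tight for the worst family of a given size, and we do not have a characterization for each individual family. Proposition 8 shows that the VC dimension does not provide one. Second, Theorem 4 assumes a unique best arm and depends only on the smallest gap. For a single exploiter, Jin et al. (2023) allow ties and obtain a finer dependence on the gaps, and we do not know the shared analogue. Third, our algorithm lists the menus explicitly. It would be useful to run it efficiently on exponentially large families with a short description.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. In *ICML*, 2012.

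M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 21, 2020.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51, 2003.

K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

V. Gabillon, M. Ghavamzadeh, A. Lazaric, and S. Bubeck. Multi-bandit best arm identification. In *NIPS*, 2011.

T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. In *NeurIPS*, 2023.

C. Kim, J. Lee, and M. Oh. Follow-the-perturbed-leader for decoupled bandits: Best-of-both-worlds and practicality. In *ICML*, 2026. arXiv:2510.12152.

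J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. *JMLR*, 17, 2016.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. In *COLT*, 2020.

J. Scarlett, I. Bogunovic, and V. Cevher. Overlapping multi-bandit best arm identification. In *ISIT*, 2019.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 9, 2008.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## Appendix A. Auxiliary Lemmas

The first lemma is standard. We prove it in the form that we use.

**Lemma 12** *Let $F$ be continuous and convex on a compact convex set $\mathcal X$. Let $0=\gamma_0<\gamma_1\le\gamma_2\le\dots$, let $z_1,z_2,\dots$ be arbitrary vectors, and let $Z_t=\sum_{s\le t}z_s$. Let $x_t$ minimize $\langle x,Z_{t-1}\rangle+\gamma_tF(x)$ and let $x'_t$ minimize $\langle x,Z_t\rangle+\gamma_tF(x)$ on $\mathcal X$. If $F$ is differentiable at every $x_t$, then for all $v\in\mathcal X$,*
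$$\sum_{t=1}^T\langle x_t-v,z_t\rangle\le\sum_{t=1}^T\Big(\langle x_t-x'_t,z_t\rangle-\gamma_tD_F(x'_t,x_t)\Big)+\sum_{t=1}^T(\gamma_t-\gamma_{t-1})\big(F(v)-F(x_t)\big).$$

**Proof** Let $\Phi_t=\min_x\{\langle x,Z_t\rangle+\gamma_tF(x)\}$, so $\Phi_0=0$. By first-order optimality of $x_t$,
$$\begin{aligned}\Phi_t&\ge\langle x'_t,z_t\rangle+\gamma_tD_F(x'_t,x_t)+\langle x_t,Z_{t-1}\rangle+\gamma_tF(x_t)\\&\ge\langle x'_t,z_t\rangle+\gamma_tD_F(x'_t,x_t)+\Phi_{t-1}+(\gamma_t-\gamma_{t-1})F(x_t).\end{aligned}$$
Sum over $t$ and use $\Phi_T\le\langle v,Z_T\rangle+\gamma_TF(v)$. ∎

**Lemma 13** *Let $n\ge2$, $x>0$ and $x'\ge0$. If $c\in\mathbb R$ satisfies $6nc(Kx)^{1/n}\le1$, then*
$$c(x'-x)-D_{\psi_n}(x',x)\le3nc^2x(Kx)^{1/n}.$$

**Proof** Let $H=6nx(Kx)^{1/n}$. On $(0,2x]$ we have
$$\psi_n''\ge\psi_n''(2x)=\frac{(1-1/n)\,2^{-1-1/n}}{nx(Kx)^{1/n}}\ge\frac1H.$$
The left side of the claim is concave in $x'$, and its derivative at $2x$ is at most $c-x/H\le0$. Its maximum is therefore attained in $[0,2x]$. There it is at most $c(x'-x)-(x'-x)^2/(2H)\le c^2H/2$. ∎

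## Appendix B. Analysis of the Algorithm

### B.1. The Explorer

**Proof of Lemma 1** The case $t=0$ is trivial. Arms that lie in no large menu have $p_i\equiv0$, and we omit them from $\Psi$.

*Positivity.* All remaining marginals of $w_t$ are positive. Otherwise, a step of size $\delta$ toward the uniform distribution would lower the term $\psi_n$ of a vanishing marginal by order $\delta^{1-1/n}$. By convexity it would raise the rest of the objective by at most $O(\delta)$, contradicting optimality. Hence $\Psi$ is differentiable at $w_t$, and $D_\Psi(\cdot,w_t)$ is the sum of the scalar divergences of the marginals.

We apply Lemma 12 with $\gamma_t=18\sigma_t\ge18K$ and $z_{t,S,i}=\tilde\ell_{t,i}-\tilde\ell_{t,S}$. By the definition of the baskets, $\langle w_t,z_t\rangle=0$.

*Penalty.* By Cauchy–Schwarz, $-\sum_i\psi_2(p_i)=\sum_i\sqrt{p_i/K}\le1$. Separating the cases $Kx\ge e^{-n}$ and $Kx<e^{-n}$ gives
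$$-\psi_n(x)\le ex+e^{1-n}/K.$$
By (1), it follows that $0\le-\Psi\le1+2e\le6.5$ on $W$. The penalty up to round $t$ is thus at most $6.5\gamma_t=117\sigma_t$.

*Stability.* Fix a round, drop its index, and let $j$ be the explored arm. If $j$ lies in no large menu, then $z=0$ and the stability term is nonpositive. Otherwise put
$$y=\tilde\ell_j/\gamma,\qquad\theta=1+Kp_j=2Kq_j,$$
so that $y\theta\le2K/\gamma\le\frac19$. For any $w'\in W$ with marginals $p',r'$,
$$\frac1\gamma\langle w-w',z\rangle=-y(p'_j-p_j)+\sum_{S\ni j}y\,u_{S,j}(r'_S-r_S),$$
where the sum runs over large menus. We pair each term with the divergence of its marginal and discard the remaining divergences.

For the first term, Lemma 13 with $n=2$ and $c=-y\le0$ gives the bound $6y^2p_j\sqrt{Kp_j}\le6y^2\theta p_j$.

For a menu $S$, write $n=n_S$ and $u=u_{S,j}\le1/n$. Since $ur_S=w_{S,j}\le p_j$,
$$nu(Kr_S)^{1/n}=nu^{1-1/n}(Kw_{S,j})^{1/n}\le n^{1/n}\theta\le\tfrac32\theta.$$
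Lemma 13 applies with $c=yu$, because $6nc(Kr_S)^{1/n}\le9y\theta\le1$. It gives the bound $\frac92y^2\theta w_{S,j}$.

Summing these bounds, and using $\sum_Sw_{S,j}=p_j\le\theta/K$, we obtain
$$\langle w-w',z\rangle-\gamma D_\Psi(w',w)\le\frac{21}2\,\gamma\,\frac{(y\theta)^2}K\le\frac{42K}\gamma.$$
This holds whichever arm is explored. Since $\sum_{s\le t}K/\sigma_s\le2\sigma_t$, the stability terms up to round $t$ sum to at most $5\sigma_t$.

*Conclusion.* Let $A\subseteq S$ have $n_S$ elements. The uniform distribution $v$ on $\{S\}\times A$ belongs to $W$, so Lemma 12 gives
$$\tilde L_{t,S}-\frac1{n_S}\sum_{i\in A}\tilde L_{t,i}=\sum_{s\le t}\langle w_s-v,z_s\rangle\le122\sigma_t.$$
Hence the arms of $A$ cannot all satisfy $\tilde L_{t,i}<\tilde L_{t,S}-122\sigma_t$. ∎

### B.2. The Exploiters

We keep the notation of Section 5 and write $\alpha=1+1/m$. For any vector $L$, the minimizer of $\langle x,L\rangle+\rho_t\Omega(x)$ on the simplex satisfies
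$$\alpha\rho_t\,x_a^{1/m}=\big(\lambda-L_a+63\rho_t\mathbb 1\{a=0\}\big)_+\tag{5}$$
for some multiplier $\lambda$, by the Karush–Kuhn–Tucker conditions.

**Proof of Lemma 2** A menu that is not large has only $k$ options. For a large menu, (5) and $x_0\le1$ give
$$\lambda\le L_0-61\rho_t\le L_0-122\sigma_t,$$
where we used $\alpha\le2$ and $m\ge4$. An arm $i$ has positive weight only if $L_i<\lambda$. For both $L=\tilde L_{t-1}$ and $L=\tilde L_t$, Lemma 1 allows at most $n_S-1$ such arms. With option $0$, the support has size at most $n_S=k$. ∎

**Proof of Lemma 9** We drop the round index. Since $q_j\ge1/(2K)$ for all arms, every option satisfies
$$0\le\tilde\ell_a\le2K,\qquad\mathbb E_t[\tilde\ell_a^2]\le2K.$$
For the basket, these follow from the bounds for arms by convexity.

Let $d$ be the Bregman divergence of $s\mapsto s^\alpha$. The second derivative $\frac\alpha m s^{1/m-1}$ is decreasing, so for $s\ne s'$,
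$$d(s',s)\ge\frac{(s'-s)^2}{2m\max\{s,s'\}^{1-1/m}}.$$
The expression $c(s-s')-\rho d(s',s)$ can be positive only if $c(s-s')>0$. Maximizing the quadratic therefore gives
$$c(s-s')-\rho d(s',s)\le\frac{mc^2}{2\rho}\cdot\begin{cases}s^{1-1/m}&\text{if }c\ge0,\\(s')^{1-1/m}&\text{if }c\le0.\end{cases}\tag{6}$$

*First statement.* Apply (6) to each option with $c=\tilde\ell_a$. By Lemma 2 and Hölder's inequality,
$$\mathbb E_t[\mathrm{stab}]\le\varepsilon\sum_ax_a^{1-1/m}\le\varepsilon k^{1/m}\le e\varepsilon.$$

*Second statement.* Let $V=\sum_{a\ne i}x_a^{1-1/m}$. As above, $V\le k^{1/m}\xi^{1-1/m}\le e\xi^{3/4}$. Since $x$ and $x'$ both sum to one,
$$\mathrm{stab}\le\sum_{a\ne i}\Big((\tilde\ell_a-\tilde\ell_i)(x_a-x'_a)-\rho d(x'_a,x_a)\Big).$$

On the event $B\ne i$ we have $\tilde\ell_i=0$. By (6), this event contributes at most $\varepsilon V$ to the expectation.

On the event $B=i$, every coefficient $\tilde\ell_a-\tilde\ell_i$ lies in $[-\tilde\ell_i,0]$, so (6) gives
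$$\mathrm{stab}\le\frac{m\tilde\ell_i^2}{2\rho}\sum_{a\ne i}(x'_a)^{1-1/m}.$$
The multipliers of $x$ and $x'$ satisfy $\lambda'\le\lambda+2K$. Otherwise (5) would give $x'_a\ge x_a$ for all $a$, strictly on the support of $x$, which is impossible. As the loss estimates are nonnegative, (5) yields
$$(x'_a)^{1/m}\le x_a^{1/m}+\frac{2\varepsilon}m\le\Big(1+\frac1m\Big)\max\{x_a^{1/m},2\varepsilon\}.$$
Raise this to the power $m-1$ and sum over the at most $k$ nonzero coordinates of $x'$:
$$\sum_{a\ne i}(x'_a)^{1-1/m}\le e\big(V+k(2\varepsilon)^{m-1}\big)\le e(V+8\varepsilon^3).$$
The last step uses $k=e^{m-4}$ and $2e\varepsilon\le1$. The event $B=i$ thus contributes at most $e\varepsilon(V+8\varepsilon^3)$.

The two contributions total at most $e(1+e)\varepsilon\xi^{3/4}+8e\varepsilon^4\le11\varepsilon\xi^{3/4}+22\varepsilon^4$. ∎

**Proof of Lemma 10** The first statement follows from $-\Omega\le64$. For the second, Bernoulli's inequality gives
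$$-\Omega(x_t)\le1-(1-\xi_t)^\alpha+63\xi_t\le65\xi_t,$$
and for $t\ge2$ we have $\rho_t-\rho_{t-1}=mK/(\rho_t+\rho_{t-1})\le\varepsilon_t$. ∎

## Appendix C. The Lower Bound Constructions

Let $P_G$ be the law of the observations and answers in $\nu_G$, and let $N_i$ count the observations of arm $i$. For $\Delta\le\frac14$, the relative entropy between Bernoulli variables with means $\frac12$ and $\frac12-\Delta$ is at most $4\Delta^2$ in either direction. If $G$ and $G'$ differ only in arm $i$, the chain rule (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$\mathrm{KL}(P_G\|P_{G'})\le4\Delta^2\,\mathbb E_G[N_i].$$

**Proof of Lemma 11** *Case $M<64K$.* Here $\Lambda(M)\le2$, and we follow Auer et al. (2002). Take the single menu $S=[K]$, a uniform arm $I$, and $G=\{I\}$. By the inequalities of Pinsker and Jensen,
$$\mathbb P(J_S=I)\le\frac1K+\sqrt{\frac1{2K}\sum_i\mathrm{KL}(P_\emptyset\|P_{\{i\}})}\le\frac12+\sqrt{\frac{2\Delta^2N}K}\le\frac34.$$

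*Case $M\ge64K$.* Let $h=\lfloor\log_4(M/K)\rfloor$. Then $h\ge3$, $2h\le K$, and
$$\Lambda(M)\le\ln\big((h+2)\ln4\big)\le2\ln(h+1).$$
Form $\lfloor K/(2h)\rfloor$ disjoint blocks of $2h$ arms. The menus are all subsets of size $h+1$ of a block. There are at most $K4^h\le M$ of them.

Let $G$ consist of $h$ uniformly chosen arms from each block, independently across blocks. Then $|G|\ge K/4$. Let $I$ be uniform on $G$, and let $S$ consist of $I$ and the $h$ arms of its block that lie outside $G$.

Condition on $S$ and $G^-=G\setminus\{I\}$. Each $i\in S$ corresponds to exactly one pair $(G,I)=(G^-\cup\{i\},i)$, and all pairs are equally likely. Hence $I$ is conditionally uniform on $S$. Fano's inequality with reference law $P_{G^-}$ states that
$$\mathbb P(J_S=I\mid S,G^-)\ln|S|\le\ln2+\frac1{|S|}\sum_{i\in S}\mathrm{KL}(P_{G^-\cup\{i\}}\|P_{G^-}).$$
Taking expectations gives
$$\mathbb P(J_S=I)\ln|S|\le\ln2+4\Delta^2\,\mathbb E[N_I].\tag{7}$$

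Now condition on $G$ instead. The arm $I$ is then uniform on $G$ and independent of the observations, so $\mathbb E[N_I]\le N/|G|\le4N/K$. The right side of (7) is therefore at most
$$\ln2+\frac{\Lambda(M)}8\le\frac12\ln(h+1)+\frac14\ln(h+1).$$
Since $|S|=h+1$, the claim follows. ∎

**Proof of Proposition 8** There are at most $K^2$ lines, so Corollary 5 gives the upper bound.

For the lower bound, let $S$ be a uniform line, $I$ a uniform point on it, and $G_0$ an independent uniform subset of the arms. Put $G=(G_0\setminus S)\cup\{I\}$. Given $S$ and $G\setminus\{I\}$, the arm $I$ is uniform on $S$, so (7) holds.

Each point lies on $D=(K-1)/(s-1)$ lines, which are otherwise disjoint. Let $c_i(g)$ count the lines through $i$ that contain no point of $g\setminus\{i\}$. Then $c_i(G_0)$ is binomial with mean
$$\kappa=D2^{1-s}\ge(s/2)^{s-1}\ge s\ln s=\ln K.$$
By Jensen's inequality,
$$\mathbb E\max_ic_i(G_0)\le\ln\sum_i\mathbb E\,e^{c_i(G_0)}\le\ln K+(e-1)\kappa\le e\kappa.$$
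For $i\in g$ we have $\mathbb P(I=i,G=g)=c_i(g)2^{s-K}/(KD)$. Therefore
$$\mathbb E[N_I]\le\frac2{K\kappa}\sum_g2^{-K}\sum_ic_i(g)\,\mathbb E_g[N_i]\le\frac{2N}{K\kappa}\,\mathbb E\max_ic_i(G_0)\le\frac{6N}K.$$

Take $\Delta=\sqrt{K\ln s/(96T)}\le\frac14$. By (7), in each of the $T$ rounds the exploiter of $S$ plays $I$ with probability at most $\frac34$. Some environment and some line therefore have regret at least $\Delta T/4$. This is $\Omega(\sqrt{KT\ln\ln K})$, because $\ln\ln K\le2\ln s$. ∎
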